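\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ebin}{\mathcal{E}_{\mathrm{bin}}}
\newcommand{\Ereal}{\mathcal{E}_{\mathrm{real}}}

\title{\bfseries Correlated Private Quantization with Colluding Clients:\\
The Exact Asymptotic Error for Binary Inputs,\\
and What Changes without Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients that hold correlated randomness can reduce the error of private averaging without sending longer messages. We determine how large the reduction can be. Each of $n$ clients sends one of $q$ symbols after an arbitrary input-independent setup, which may publish a string. The server's entire view must be $\epsilon$-differentially private for each client, even if half of the other clients collude with the server. For binary inputs and every fixed $q$ and $\epsilon$, the minimax mean squared error over all setups, encoders, and decoders is
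\[
\frac{1+o(1)}{2n\left(e^{\epsilon\lfloor (q-1)/2\rfloor}+e^{\epsilon\lceil (q-1)/2\rceil}-2\right)}
\qquad\text{as } n\to\infty .
\]
Inputs in $[0,1]$ cost at most an additional $1/(4n)$. The same formula holds without collusion if the server adds up separately decoded messages, as in the correlated private quantizers of Salehi et al. For one bit and small $\epsilon$, the optimum is about $1/(2n\epsilon)$, while their quantizer, calibrated by its pair-view guarantee, has error $\Omega(1/(n\epsilon^2))$. The $\Omega(1/(n\epsilon))$ lower bound persists under $(\epsilon,\delta)$-privacy with $\delta\le\epsilon$, and there its hypotheses cannot both be dropped: with no collusion and a nonlinear decoder, we give an unbiased one-bit protocol with error $O(\epsilon^{-4/5}\log^{1/5}(1/\delta)/n)$, provided that $\epsilon\log(1/\delta)$ is small and $n\ge\epsilon^{-8/5}$. Under pure privacy, every one-bit protocol has error $\Omega(\min\{1,\log(1/\epsilon)/n\})$ for small $\epsilon$, even with no collusion. All guarantees are information-theoretic.
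\end{abstract}

\section{Introduction}

Federated learning repeatedly averages parameters held by many clients. When uplinks are slow and the server is not trusted, each client would like to send very few bits per parameter while keeping the parameter differentially private. Independent one-bit randomization does this with mean squared error (MSE) of order $1/(n\epsilon^2)$ for small $\epsilon$, which is the optimal order for locally private mechanisms~\citep{duchi2018,sun2021}.

\citet{salehi2026} lower the error by correlating the clients' randomness. Their correlated private quantizer (CPQ) pairs the clients, gives each pair complementary thresholds, and has MSE of order $1/(n\epsilon)$. Each CPQ bit is private by itself, but the two bits of a known pair are not jointly private. Their variant CPQ-$\lambda$ restores joint privacy by mixing in independent randomness, and its error returns to order $1/(n\epsilon^2)$. In their vector-level comparison, the remaining advantage over independent quantization is $16.5\%$.

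Pairing is only one of many possible designs. The randomness could couple all of the clients, the messages could have more than two values, and the server could decode them jointly. This paper asks what the best such design achieves. Lower bounds for local privacy do not answer the question, because they rely on the messages being independent. Under a general correlation, a message may carry no information about its sender's input until it is combined with all of the others.

\noindent We prove the following results.

\begin{itemize}
\item \textbf{Exact Asymptotic Error under Collusion.} We give a finite-sample lower bound for arbitrary correlations and arbitrary, possibly biased, decoders (Theorem~\ref{thm:lower}). Suppose that the inputs are binary, privacy is pure, and either half of the other clients may collude with the server or the decoder is additive. Then a simple protocol (Theorem~\ref{thm:cnq}) matches the bound as $n\to\infty$, including the leading constant, for every fixed alphabet size and privacy budget (Corollary~\ref{cor:exact}). For one bit and small $\epsilon$, this protocol improves on pair-view-calibrated CPQ-$\lambda$ by a factor of at least about $2/\epsilon$, also for real inputs.

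\item \textbf{A Polynomial Improvement without Collusion.} One might expect collusion to be only a convenience in the proof. We construct a one-bit $(\epsilon,\delta)$-private protocol, secure against the server alone, whose error depends on $\epsilon$ as $\epsilon^{-4/5}$ instead of $\epsilon^{-1}$ when $\epsilon\log(1/\delta)$ is small and $n\ge\epsilon^{-8/5}$ (Theorem~\ref{thm:waq}). Its setup can be derived from a group secret hidden from the server, which is the trust model of \citet{salehi2026}.

\item \textbf{A Lower Bound for Every Purely Private One-Bit Protocol.} With $\delta=0$, no collusion, and any decoder, the MSE is $\Omega(\min\{1,\log(1/\epsilon)/n\})$ for small $\epsilon$ (Theorem~\ref{thm:pure}). Shared secrets therefore cannot bring a purely private one-bit protocol within a universal constant of a trusted server that receives one bit per client.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:collusion} defines the model and determines the optimal error under collusion, and Section~\ref{sec:nocollusion} treats protocols without collusion. Section~\ref{sec:conclusion} lists what remains open. The appendices contain the complete proofs of the results that are sketched in the main text.

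\section{Related Work}
\label{sec:related}

\noindent\textbf{Correlated quantization.}
\citet{suresh2022} use shared randomness to anticorrelate rounding errors, and prove lower bounds in the absence of privacy. CorBin-FL~\citep{salehi2024} applies pairwise anticorrelation to the private one-bit quantizer LDP-FL~\citep{sun2021}. The closest work to ours is \citet{salehi2026}, which introduces CPQ-$\lambda$ and bounds the privacy loss when paired outputs are observed together. The optimality statements for the correlated quantizers in these last two papers concern two clients and the privacy of each bit separately.

\noindent\textbf{Correlated noise and secure aggregation.}
Masks that cancel in the sum are a standard tool for private aggregation~\citep{shi2011}. \citet{vithana2025} optimize correlated Gaussian noise against colluding clients and dropouts, with real-valued messages and linear decoding. \citet{pathegama2026} show that real-valued correlated noise approaches the optimal trusted-server cost under pure privacy. \citet{chen2022} prove communication lower bounds when the server sees only a modular sum of the messages. In the shuffle model, input-independent messages provide a privacy blanket~\citep{balle2019}, and additional messages that cancel in the sum hide the real ones~\citep{ghazi2021}. Our second protocol uses a blanket in the same spirit, together with privacy amplification by secret subsampling~\citep{kasiviswanathan2011}.

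\noindent\textbf{Non-interactive secure computation.}
Our communication pattern is that of private simultaneous messages~\citep{feige1994}; see \citet{ball2026} for recent results on symmetric functions. \citet{beimel2014} add colluding parties and observe that a coalition can rerun the decoder on any inputs of its own. Our main lower bound starts from this observation.

\noindent\textbf{Research gap and positioning.}
To our knowledge, earlier work does not determine the error of jointly private averaging over a fixed finite alphabet when both the correlation and the decoder are unrestricted. The noise distribution that we use is known. It is a staircase distribution~\citep{geng2016}, called Tulap by \citet{awan2018}, and the shift identity that we need is the canonical-noise property of \citet{awan2023}. Clamping a noisy value follows \citet{ghosh2012}. What we add is a proof that a quantizer built from these ingredients is asymptotically optimal among all collusion-resistant protocols, and the two results on the model without collusion.

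\section{Optimal Private Quantization under Collusion}
\label{sec:collusion}

We first define the model, then describe a protocol, and then prove that it is asymptotically optimal.

\noindent\textbf{Common setup.}
There are $n\ge2$ clients. Client $i$ holds $w_i\in[0,1]$, and the server estimates $\bar w=\frac1n\sum_i w_i$. For a clipping interval $[c-r,c+r]$, every MSE below is multiplied by $4r^2$.

A \emph{$q$-ary protocol} begins with a setup that draws $(W,R_1,\dots,R_n)$ from an arbitrary joint distribution, independently of the inputs. The string $W$ is public and includes any server coins. Client $i$ receives $R_i$, which includes its private coins, and sends one message
\[
Y_i=f_i(w_i,W,R_i)\in\{0,\dots,q-1\}.
\]
All messages arrive, and the server outputs $g(W,Y_1,\dots,Y_n)\in\mathbb{R}$. The decoder has \emph{degree at most $D$} if, for each $W$, it is a sum of functions of at most $D$ messages each. Every decoder has degree at most $n$. Decoders of degree at most $1$ are called \emph{additive}; LDP-FL, CPQ, and CPQ-$\lambda$ all use one. We write $\Ebin$ and $\Ereal$ for the supremum of $\E(g-\bar w)^2$ over $\{0,1\}^n$ and over $[0,1]^n$, respectively, so that $\Ebin\le\Ereal$.

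\begin{definition}[Privacy against $t$ colluding clients]
\label{def:privacy}
For $B\subseteq[n]$, let $V_B=(W,(R_j)_{j\in B},Y_1,\dots,Y_n)$. A protocol is $(\epsilon,\delta,t)$-private if, for every $B$ with $|B|\le t$, all inputs $w,w'$ that differ only at one client outside $B$, and every measurable set $\mathcal{T}$,
\[
\Pr(V_B\in\mathcal{T}\mid w)\le e^{\epsilon}\Pr(V_B\in\mathcal{T}\mid w')+\delta .
\]
Pure privacy is the case $\delta=0$.
\end{definition}

When $t=0$, one secret known to all clients can implement any setup. For $t>0$, the $R_i$ may be thought of as coming from a dealer who never sees an input.

\subsection{Clamped-Noise Quantizer (CNQ)}

For $\epsilon>0$, let $N_\epsilon$ have density $\tanh(\epsilon/2)\,e^{-\epsilon|k|}$ on the interval $[k-\frac12,k+\frac12)$, for each integer $k$. Summing a geometric series gives $\Pr(|N_\epsilon|>j-\frac12)=2/(e^{\epsilon(j-1)}+e^{\epsilon j})$ for integers $j\ge1$. Averaging two consecutive values gives $\Pr(|N_\epsilon|>j)=e^{-\epsilon j}$. Hence
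\begin{equation}
\gamma_q(\epsilon):=\Pr\Bigl(|N_\epsilon|>\frac{q-1}{2}\Bigr)
=\frac{2}{e^{\epsilon\lfloor (q-1)/2\rfloor}+e^{\epsilon\lceil (q-1)/2\rceil}} .
\label{eq:gamma}
\end{equation}

CNQ has parameters $\epsilon_0,\sigma>0$. The setup gives client $i$ an independent copy $N_i$ of $N_{\epsilon_0}$. This defines the client's two possible messages,
\[
F_i(x)=\min\Bigl\{q-1,\ \max\Bigl\{0,\ \Bigl\lfloor N_i+x+\tfrac{q-1}{2}\Bigr\rfloor\Bigr\}\Bigr\},\qquad x\in\{0,1\},
\]
and their midpoint $z_i=(F_i(0)+F_i(1))/2$. The setup publishes the single number $W=\xi-\sum_i z_i$, where $\xi$ is independent Laplace noise of scale $\sigma$. Client $i$ draws $x_i\sim\mathrm{Bernoulli}(w_i)$ and sends $Y_i=F_i(x_i)$. With $a=1-\gamma_q(\epsilon_0)$, the server outputs
\[
g=\frac12+\frac{1}{an}\Bigl(W+\sum_{i=1}^n Y_i\Bigr).
\]

\begin{theorem}[Privacy and MSE of CNQ]
\label{thm:cnq}
For every $q\ge2$ and $\epsilon_0,\sigma>0$, CNQ has the following properties.
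\begin{enumerate}[label=(\roman*)]
\item \textbf{Privacy.} It is $(\epsilon_0+1/\sigma,\,0,\,n-1)$-private.
\item \textbf{Unbiasedness and MSE.} For every $w\in[0,1]^n$, $\E g=\bar w$ and
\begin{equation}
\E(g-\bar w)^2=\frac{1-a}{4an}+\frac1{n^2}\sum_{i=1}^n w_i(1-w_i)+\frac{2\sigma^2}{a^2n^2}.
\label{eq:cnq_mse}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $e_i=Y_i-z_i$. If $-\frac{q-1}{2}\le N_i<\frac{q-1}{2}$, which has probability $a$, then $F_i(1)=F_i(0)+1$ and $e_i=x_i-\frac12$. Otherwise $F_i$ is constant and $e_i=0$.

For (i), condition on the randomness of every client other than $i$. The view is then a function of $(Y_i,e_i+\xi)$. The density of $N_i+x_i$ changes by a factor of at most $e^{\epsilon_0}$ when $w_i$ changes, so the same holds for $\Pr(Y_i=y)$. Let $\phi$ be the density of $\xi$. The density of $(Y_i,e_i+\xi)$ at $(y,u)$ is $\Pr(Y_i=y)$ times an average of values $\phi(u-e)$ with $|e|\le\frac12$. Any two such averages differ by a factor of at most $e^{1/\sigma}$.

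For (ii), $W+\sum_iY_i=\xi+\sum_ie_i$ is a sum of independent terms. We have $\Var\xi=2\sigma^2$, $\E e_i=a(w_i-\frac12)$, and $\Var e_i=\frac{a(1-a)}4+a^2w_i(1-w_i)$.
\end{proof}

\subsection{A Lower Bound for Arbitrary Correlations and Decoders}

The first term of~\eqref{eq:cnq_mse} arises because a client's message is independent of its input with probability $\gamma_q(\epsilon_0)$. The next theorem shows that no other use of the alphabet avoids this cost.

\begin{theorem}[Lower bound]
\label{thm:lower}
Consider an $(\epsilon,\delta,t)$-private $q$-ary protocol whose decoder has degree at most $D$, where $\epsilon>0$, $0\le t\le n-1$, and $1\le D\le n$. Set
\[
\beta=\frac{t}{n-1},\qquad
\kappa=\max_{1\le k\le D}k(1-\beta)^{k-1},\qquad
\gamma=\gamma_q(\epsilon)-2(q-1)\delta,
\]
with $k$ an integer and $0^0=1$, and assume that $\gamma>0$. Then, for every $h\in(0,\frac12)$,
\begin{equation}
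\Ebin\ \ge\ \Bigl(\frac14-h^2\Bigr)\Bigl(1-\frac{\sqrt{\Ebin}}{h}\Bigr)_+^2\,
\frac{\gamma}{(1-\gamma)\,\kappa\, n}.
\label{eq:lower}
\end{equation}
In particular,
\begin{equation}
\Ebin\ \ge\ \frac1{64}\min\Bigl\{1,\ \frac{3\gamma}{(1-\gamma)\,\kappa\, n}\Bigr\}.
\label{eq:lower_simple}
\end{equation}
Here $\kappa\le\min\{D,1/\beta\}$, and $\kappa=1$ if $\beta\ge\frac12$ or $D=1$.
\end{theorem}

\begin{proof}[Proof sketch]
Draw the inputs independently from $\mathrm{Bernoulli}(p)$. Choose a random target client and a random coalition, and let the coalition average the decoder's output over its own possible inputs. Let $\Delta$ be $n$ times the change in this average when the target's input moves from $0$ to $1$. An accurate decoder has $\E\Delta\ge1-o(1)$ for some $p$ near $\frac12$. The averaging damps high-degree Fourier components of the error, which gives $p(1-p)\Var\Delta\le\kappa n\Ebin$.

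Given the rest of the coalition's view, the average takes at most $q$ values, one for each message of the target. Privacy limits how much probability can cross each of the $q-1$ gaps between these values. This forces $\Var\Delta\ge(\E\Delta)^2\gamma/(1-\gamma)$. Appendix~\ref{app:lower} gives the full argument.
\end{proof}

\begin{corollary}[Exact asymptotic error]
\label{cor:exact}
Fix $q\ge2$ and $\epsilon>0$. Take the infimum either over all $(\epsilon,0,t)$-private $q$-ary protocols, for any $t=t(n)$ with $\frac{n-1}2\le t\le n-1$, or over all $(\epsilon,0,0)$-private $q$-ary protocols with additive decoders. In both cases,
\[
\lim_{n\to\infty}n\inf\Ebin
=\frac{\gamma_q(\epsilon)}{4(1-\gamma_q(\epsilon))}
=\frac{1}{2\left(e^{\epsilon\lfloor (q-1)/2\rfloor}+e^{\epsilon\lceil (q-1)/2\rceil}-2\right)}=:C_q(\epsilon).
\]
For real inputs, $C_q(\epsilon)-o(1)\le n\inf\Ereal\le C_q(\epsilon)+\frac14+o(1)$.
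\end{corollary}

\begin{proof}
For the upper bounds, apply Theorem~\ref{thm:cnq} with $\sigma=n^{1/3}$ and $\epsilon_0=\epsilon-n^{-1/3}$. CNQ belongs to both classes, and the middle term of~\eqref{eq:cnq_mse} vanishes on binary inputs and is always at most $1/(4n)$. For the lower bound, it suffices to consider protocols with $\Ebin=O(1/n)$. Apply~\eqref{eq:lower} with $\kappa=1$ and $h=n^{-1/4}$.
\end{proof}

As $q\epsilon\to0$, we have $C_q(\epsilon)\sim1/(2(q-1)\epsilon)$. In this high-privacy regime the leading constant is therefore determined for real inputs too, and each additional bit roughly halves the error.

\subsection{Comparison with Pairwise Quantizers}

Let $\alpha(\epsilon)=(e^\epsilon+1)/(e^\epsilon-1)$, so that $4C_2(\epsilon)=\alpha(\epsilon)-1$. Table~\ref{tab:comparison} compares one-bit mechanisms on $[c-r,c+r]$. Its first three rows follow from the formulas of \citet{salehi2026}. For CPQ-$\lambda$ with marginal budget $\epsilon_p$ and mixing probability $\mu$, their Theorem~2 gives the tight pair-view budget
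\[
e^\epsilon=e^{\epsilon_p}+\frac{\mu}{1-\mu}\bigl(e^{\epsilon_p}-e^{-\epsilon_p}\bigr)
\]
and the MSE $(1-\mu)r^2\alpha^2(\epsilon_p)/n$ at centered inputs. The first formula implies $\epsilon_p\le(1-\mu)(e^\epsilon-1)$. Since $\alpha(\epsilon_p)\ge2/\epsilon_p$, the table entry follows.

\begin{table}[t]
\centering
\caption{Worst-case value of $n\cdot\mathrm{MSE}/r^2$ for one-bit messages and inputs in $[c-r,c+r]$, as $n\to\infty$ with $\alpha=\alpha(\epsilon)>2$ fixed.}
\label{tab:comparison}
\smallskip
\begin{tabular}{@{}llcc@{}}
\toprule
Mechanism & Observer facing pure $\epsilon$-privacy & Error & As $\epsilon\to0$\\
\midrule
LDP-FL & server and any coalition & $\alpha^2$ & $4/\epsilon^2$\\
CPQ & sees one message & $2(\alpha-1)$ & $4/\epsilon$\\
CPQ-$\lambda$ & server, pairs revealed & $\ge4/(e^\epsilon-1)^2$ & $\ge4/\epsilon^2$\\
CNQ & server and any coalition & $\alpha$ & $2/\epsilon$\\
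\midrule
Any additive decoder & server & $\ge\alpha-1$ & $\ge2/\epsilon$\\
Any decoder & server and half of the other clients & $\ge\alpha-1$ & $\ge2/\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

The comparison has three limitations. It concerns large populations, and gives no improvement in the $50$-client vector-level example of \citet{salehi2026}, where $n\epsilon_p<1$. CNQ needs every message to arrive. Unlike CPQ-$\lambda$, it also gives no protection to a client whose own setup randomness is disclosed.

\section{One-Bit Quantization without Collusion}
\label{sec:nocollusion}

Let $q=2$, $\delta\le\epsilon\le\frac18$, and $n\ge1/\epsilon$. Then $1-\gamma\le3\epsilon$ in Theorem~\ref{thm:lower}, so~\eqref{eq:lower_simple} gives MSE $\Omega(1/(n\epsilon))$ whenever a constant fraction of the clients may collude or the decoder has bounded degree. We now remove both conditions.

\subsection{Wrap-Around Quantizer (WAQ)}

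Suppose that one secretly chosen client in a block of $L$ sends its true bit, while the others send random bits whose sum the setup can subtract. Each message is then correlated with its sender's input at level $1/L$. This suggests that $L$ must be of order $1/\epsilon$, which gives MSE of order $L/n=1/(n\epsilon)$.

WAQ cancels this correlation. With probability about $L^{-1/2}$, the block enters a mode in which every message is negatively correlated with its input, at level about $L^{-1/2}$. Under an additive decoder, this would cancel the signal as well. The server therefore reduces each block sum modulo a small integer $\ell$. The rare mode then contributes only zero-mean noise of magnitude $\ell$, which is affordable for $\ell$ up to about $L^{1/4}$. The cancellation fails at the two residues next to the wrap-around, and a third mode covers these residues with decoys. The remaining privacy loss is $O(1/(L\ell))$.

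To define the protocol, let $\Lambda=\ln(2/\delta)$, and let $\ell,L\ge2$ be integers. For $\mathbf{k}\in\{0,1\}^L$, put
\[
\rho(\mathbf{k})=\frac1L\sum_{j=1}^L(-1)^{k_j},\qquad
\theta=\sqrt{\frac{2\Lambda}{L}}+\frac2L,\qquad
\eta=2^{-L}\sum_{\mathbf{k}}\bigl(\theta-\rho(\mathbf{k})\bigr)_+ .
\]
Each client first draws $x_i\sim\mathrm{Bernoulli}(w_i)$. The clients are split into $\lceil n/L\rceil$ fixed blocks. The last block is padded with fictitious clients holding $0$, whose messages depend only on the setup and are included in $W$.

Each block has a public shift $s\in\mathbb{Z}_\ell$ and a secret reference value $z$. The server computes the block's residue
\[
d=\Bigl(s+\sum_{j=1}^LY_j\Bigr)\bmod\ell\ \in\{0,\dots,\ell-1\}.
\]
Let $S=(1-\frac1\ell)+\eta+2$. Independently for each block, the setup secretly chooses one of three modes.
\begin{enumerate}
\item \textbf{Signal}, with probability $a=(1-\frac1\ell)/S$. Choose a uniform leader $j^*$ and a uniform $z\in\{0,\dots,\ell-2\}$. The leader sends $x_{j^*}$, and the other clients send uniform bits fixed by the setup. Set $s=z-\sum_{j\ne j^*}Y_j \bmod\ell$, so that $d=z+x_{j^*}$.
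\item \textbf{Cancellation}, with probability $\eta/S$. Choose a mask $\mathbf{k}$ with probability $2^{-L}(\theta-\rho(\mathbf{k}))_+/\eta$. Client $j$ sends $x_j\oplus k_j$. Choose $s$ uniformly and independently, and set $z=(\ell-1)/2$.
\item \textbf{Decoy}, with probability $2/S$. All clients send uniform bits fixed by the setup. Choose $z$ uniformly from $\{0,\ell-1\}$ and set $s=z-\sum_jY_j\bmod\ell$, so that $d=z$.
\end{enumerate}
Besides the shifts, the setup publishes $H=\xi-\sum_{\mathrm{blocks}}z$, where $\xi$ is independent Laplace noise of scale $\ell^2$. Nothing in $W$ depends on an input. The server outputs
\[
g=\frac{L}{an}\Bigl(H+\sum_{\mathrm{blocks}}d\Bigr).
\]

\begin{theorem}[Privacy and MSE of WAQ]
\label{thm:waq}
Let $\epsilon>0$ and $0<\delta\le\frac12$, and suppose that
\[
A:=\min\bigl\{(n\epsilon)^{1/3},\ (\epsilon\Lambda)^{-1/5}\bigr\}\ge2 .
\]
With $\ell=\lfloor A\rfloor$ and $L=\lceil8/(\epsilon\ell)\rceil$, the one-bit protocol WAQ has the following properties.
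\begin{enumerate}[label=(\roman*)]
\item \textbf{Privacy.} It is $(\epsilon,\delta,0)$-private.
\item \textbf{Unbiasedness and MSE.} It is unbiased on $[0,1]^n$, and for an absolute constant $C\le3\cdot10^4$,
\[
\Ereal\le\frac{C}{n\epsilon A}
=C\max\Bigl\{\frac1{(n\epsilon)^{4/3}},\ \frac{\ln^{1/5}(2/\delta)}{n\,\epsilon^{4/5}}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
At a residue $1\le d\le\ell-2$, the signal mode gives the message vector $\mathbf{Y}$ weight $1+\rho(\mathbf{Y}\oplus\mathbf{x})$. Outside an event of probability $\delta$, the cancellation mode gives it weight $\theta-\rho(\mathbf{Y}\oplus\mathbf{x})$. The sum does not depend on $\mathbf{x}$, and the Laplace noise ensures that publishing $H$ leaves only an $O(1/\ell)$ fraction of the dependence uncancelled. At the two remaining residues, the decoys have weight $\ell$, while one input changes the total weight by $O(1/L)$. Each block contributes variance $O(1+\eta\ell^2)=O(1)$, so the MSE is $O(L/n)$. Appendix~\ref{app:waq} gives the full argument.
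\end{proof}

For example, take $n=\lceil\epsilon^{-2}\rceil$ and $\delta=n^{-10}$. As $\epsilon\to0$, WAQ has MSE $O(n^{-3/5}\log^{1/5}n)$. With the same $(\epsilon,\delta)$, every one-bit protocol that tolerates a constant fraction of colluders, or that has a bounded-degree decoder, has MSE $\Omega(n^{-1/2})$.

\subsection{A Lower Bound under Pure Privacy}

A trusted server could collect the bits $x_i\sim\mathrm{Bernoulli}(w_i)$ and add Laplace noise to their mean. Its MSE would be at most $1/(4n)+2/(n\epsilon)^2$, which is $O(1/n)$ for $n\ge\epsilon^{-2}$. Under pure privacy, no setup reproduces this guarantee.

\begin{theorem}[Lower bound without collusion]
\label{thm:pure}
Let $0<\epsilon<\frac1{24}$. Every $(\epsilon,0,0)$-private one-bit protocol, with any decoder, satisfies
\[
\Ebin\ \ge\ \min\Bigl\{\frac1{64},\ \frac{1}{512\,n}\ln\frac1{24\epsilon}\Bigr\}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
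The server has no colluders, but it can guess the encoding functions of a random $\beta$ fraction of the clients. A correct guess costs a factor $e^{O(\beta n)}$ in probability. Pure privacy controls likelihood ratios well enough to absorb this factor, and the argument of Theorem~\ref{thm:lower} then applies with an effective privacy budget of order $\beta$. For every $\beta\in[\epsilon,\frac1{24}]$, the error must therefore have Fourier weight $\Omega(1/n)$ in a smooth window around degree $1/\beta$. Integrating over $\beta$ gives the logarithm. Appendix~\ref{app:pure} gives the full argument.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For binary inputs and pure privacy, we found the exact asymptotic error of correlated private quantization when half of the other clients may collude or the decoder is additive. For one bit, small $\epsilon$, and large populations, joint privacy is compatible with about half the worst-case error of CPQ, and no protocol in either class does asymptotically better. Without collusion, approximate privacy and nonlinear decoding allow a further polynomial gain.

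We have not determined the optimal error without collusion. For one bit and large $n$, our results place $n\cdot\mathrm{MSE}$ between the orders $\log(1/\epsilon)$ and $1/\epsilon$ under pure privacy. Theorem~\ref{thm:pure} does not cover $\delta>0$, and we do not claim that the exponent $4/5$ is optimal. It is also open whether the constant in Corollary~\ref{cor:exact} stays the same when the colluding fraction is a positive constant below one half.

\begin{thebibliography}{99}
\small

\bibitem[Awan and Slavkovi\'c(2018)]{awan2018}
J.~Awan and A.~Slavkovi\'c.
Differentially private uniformly most powerful tests for binomial data.
In \emph{NeurIPS}, 2018.

\bibitem[Awan and Vadhan(2023)]{awan2023}
J.~Awan and S.~Vadhan.
Canonical noise distributions and private hypothesis tests.
\emph{Annals of Statistics}, 51(2), 2023.

\bibitem[Ball et~al.(2026)]{ball2026}
M.~Ball, P.~Crawford-Kahrl, V.~Podolskii, and M.~Prior.
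On the complexity of symmetric Boolean functions in multiparty private simultaneous messages.
arXiv:2610.21216, 2026.

\bibitem[Balle et~al.(2019)]{balle2019}
B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim.
The privacy blanket of the shuffle model.
In \emph{CRYPTO}, 2019.

\bibitem[Beimel et~al.(2014)]{beimel2014}
A.~Beimel, A.~Gabizon, Y.~Ishai, E.~Kushilevitz, S.~Meldgaard, and A.~Paskin-Cherniavsky.
Non-interactive secure multiparty computation.
In \emph{CRYPTO}, 2014.

\bibitem[Chen et~al.(2022)]{chen2022}
W.-N. Chen, C.~A. Choquette-Choo, P.~Kairouz, and A.~T. Suresh.
The fundamental price of secure aggregation in differentially private federated learning.
In \emph{ICML}, 2022.

\bibitem[Duchi et~al.(2018)]{duchi2018}
J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright.
Minimax optimal procedures for locally private estimation.
\emph{Journal of the American Statistical Association}, 113(521), 2018.

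\bibitem[Feige et~al.(1994)]{feige1994}
U.~Feige, J.~Kilian, and M.~Naor.
A minimal model for secure computation.
In \emph{STOC}, 1994.

\bibitem[Geng and Viswanath(2016)]{geng2016}
Q.~Geng and P.~Viswanath.
The optimal noise-adding mechanism in differential privacy.
\emph{IEEE Transactions on Information Theory}, 62(2), 2016.

\bibitem[Ghazi et~al.(2021)]{ghazi2021}
B.~Ghazi, R.~Kumar, P.~Manurangsi, R.~Pagh, and A.~Sinha.
Differentially private aggregation in the shuffle model: Almost central accuracy in almost a single message.
In \emph{ICML}, 2021.

\bibitem[Ghosh et~al.(2012)]{ghosh2012}
A.~Ghosh, T.~Roughgarden, and M.~Sundararajan.
Universally utility-maximizing privacy mechanisms.
\emph{SIAM Journal on Computing}, 41(6), 2012.

\bibitem[Kasiviswanathan et~al.(2011)]{kasiviswanathan2011}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith.
What can we learn privately?
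\emph{SIAM Journal on Computing}, 40(3), 2011.

\bibitem[O'Donnell(2014)]{odonnell2014}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem[Pathegama et~al.(2026)]{pathegama2026}
M.~Pathegama, S.~Avasarala, V.~R. Cadambe, and J.~Ziani.
Local differential privacy with correlated noise achieves central-DP optimal cost.
arXiv:2605.30476, 2026.

\bibitem[Salehi et~al.(2024)]{salehi2024}
H.~A. Salehi, M.~J. Mia, S.~S. Pradhan, M.~H. Amini, and F.~Shirani.
CorBin-FL: A differentially private federated learning mechanism using common randomness.
arXiv:2409.13133, 2024.

\bibitem[Salehi et~al.(2026)]{salehi2026}
H.~A. Salehi, D.~Aras, M.~J. Mia, M.~H. Amini, I.~Karim, M.~Chowdhury, and B.~Thuraisingham.
Communication-efficient private federated reinforcement learning with post-quantum authentication for vehicular networks.
arXiv:2610.41055, 2026.

\bibitem[Shi et~al.(2011)]{shi2011}
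E.~Shi, T.-H.~H. Chan, E.~Rieffel, R.~Chow, and D.~Song.
Privacy-preserving aggregation of time-series data.
In \emph{NDSS}, 2011.

\bibitem[Sun et~al.(2021)]{sun2021}
L.~Sun, J.~Qian, and X.~Chen.
LDP-FL: Practical private aggregation in federated learning with local differential privacy.
In \emph{IJCAI}, 2021.

\bibitem[Suresh et~al.(2022)]{suresh2022}
A.~T. Suresh, Z.~Sun, J.~H. Ro, and F.~Yu.
Correlated quantization for distributed mean estimation and optimization.
In \emph{ICML}, 2022.

\bibitem[Villani(2003)]{villani2003}
C.~Villani.
\emph{Topics in Optimal Transportation}.
American Mathematical Society, 2003.

\bibitem[Vithana et~al.(2025)]{vithana2025}
S.~Vithana, V.~R. Cadambe, F.~P. Calmon, and H.~Jeong.
Correlated privacy mechanisms for differentially private distributed mean estimation.
In \emph{IEEE SaTML}, 2025.

\end{thebibliography}

\appendix
\section*{Appendices}
\numberwithin{equation}{section}

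\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Call two random variables $(\epsilon,\delta)$-indistinguishable if their laws satisfy the inequality of Definition~\ref{def:privacy} in both directions. This property is preserved by post-processing and by taking mixtures with common weights. We may assume that $\Ebin<\infty$.

\smallskip
\noindent\textbf{A private variable with few values cannot shift reliably.}

\begin{lemma}
\label{lem:shift}
Let $\omega,U_0,U_1$ be jointly distributed, with $U_0,U_1$ real and square-integrable. Suppose that both lie in a set of at most $q$ numbers determined by $\omega$, and that $(\omega,U_0)$ and $(\omega,U_1)$ are $(\epsilon,\delta)$-indistinguishable. Then $\Delta=U_1-U_0$ satisfies
\[
(\E\Delta)_+^2\le\bigl(1-\gamma_q(\epsilon)+2(q-1)\delta\bigr)\,\E\Delta^2 .
\]
\end{lemma}

\begin{proof}
Condition on $\omega$. Let $u_1<\dots<u_k$ be the possible values, where $k\le q$. Let $P_0,P_1$ be the conditional laws of $U_0,U_1$, and write $Q_b(j)=P_b(\{u_1,\dots,u_j\})$. Define
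\[
\delta(\omega)=\sum_j\bigl(P_0(u_j)-e^\epsilon P_1(u_j)\bigr)_+
+\sum_j\bigl(P_1(u_j)-e^\epsilon P_0(u_j)\bigr)_+ .
\]
Each of the two sums has expectation at most $\delta$. To see this, apply indistinguishability to the set of pairs $(\omega,u_j)$ whose summand is positive. Hence $\E\delta(\omega)\le2\delta$.

For each $j$, we have $Q_0(j)\le e^\epsilon Q_1(j)+\delta(\omega)$ and $1-Q_1(j)\le e^\epsilon(1-Q_0(j))+\delta(\omega)$. Therefore
\begin{equation}
Q_0(j)\le T(Q_1(j))+\delta(\omega),\qquad
T(y):=\min\{e^\epsilon y,\ 1-e^{-\epsilon}(1-y)\}.
\label{eq:tradeoff}
\end{equation}

Let $V$ be uniform on $(0,1)$ and independent of $\omega$. Let $U_b^*=u_j$ for the least $j$ with $V\le Q_b(j)$, and put $\Delta^*=U_1^*-U_0^*$. Among all couplings of two laws on the line, this quantile coupling minimizes the expected squared difference~\citep[Section~2.2]{villani2003}. Thus $\E\Delta^*=\E\Delta$ and $\E(\Delta^*)^2\le\E\Delta^2$. Moreover, $\Delta^*>0$ only if $Q_1(j)<V\le Q_0(j)$ for some $j<k$. By~\eqref{eq:tradeoff},
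\begin{equation}
\Pr(\Delta^*>0\mid\omega)\le
\Bigl|\bigcup_{j<k}\bigl(Q_1(j),\,T(Q_1(j))\bigr]\Bigr|+(q-1)\delta(\omega),
\label{eq:union}
\end{equation}
where $|\cdot|$ is Lebesgue measure.

Let $\Phi$ be the distribution function of $N_\epsilon$. Moving one unit to the right multiplies the density of $N_\epsilon$ by $e^\epsilon$ when starting below $-\frac12$, and by $e^{-\epsilon}$ otherwise. Hence $\Phi(z+1)=e^\epsilon\Phi(z)$ for $z\le-\frac12$, and $1-\Phi(z+1)=e^{-\epsilon}(1-\Phi(z))$ for $z\ge-\frac12$. In both cases,
\[
T(\Phi(z))\le\Phi(z+1).
\]
An interval in~\eqref{eq:union} is empty if $Q_1(j)\in\{0,1\}$. Otherwise it lies in the image under $\Phi$ of an interval of length $1$. The measure of the union is therefore at most $\Pr(N_\epsilon\in J)$ for some set $J$ with $|J|\le q-1$. The density of $N_\epsilon$ is almost everywhere a nonincreasing function of $|z|$, so this probability is at most $\Pr(|N_\epsilon|\le\frac{q-1}2)=1-\gamma_q(\epsilon)$.

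Averaging over $\omega$ gives $\Pr(\Delta^*>0)\le1-\gamma_q(\epsilon)+2(q-1)\delta$. The lemma follows from the Cauchy--Schwarz inequality $(\E\Delta^*)_+^2\le\Pr(\Delta^*>0)\,\E(\Delta^*)^2$.
\end{proof}

\noindent\textbf{Choice of the input distribution.}
For a fixed outcome of the setup, let $F_j:\{0,1\}\to\{0,\dots,q-1\}$ be client $j$'s encoder restricted to binary inputs. Define
\[
G(x)=g\bigl(W,F_1(x_1),\dots,F_n(x_n)\bigr),\qquad
K(x)=G(x)-\frac1n\sum_jx_j .
\]
Let $M(p)=\E G(x)$, where the $x_j$ are independent $\mathrm{Bernoulli}(p)$ variables and the expectation includes the setup. Then $M$ is a polynomial and $|M(p)-p|\le\sqrt{\Ebin}$. By the mean value theorem, there is $p\in[\frac12-h,\frac12+h]$ with
\begin{equation}
M'(p)\ge1-\frac{\sqrt{\Ebin}}{h},\qquad v:=p(1-p)\ge\frac14-h^2 .
\label{eq:slope}
\end{equation}
Fix this $p$, and draw the inputs $x$ accordingly.

\smallskip
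\noindent\textbf{Averaging over a coalition.}
Let $i$ be uniform on $[n]$, and let $B$ be a random subset of $[n]\setminus\{i\}$, with $(i,B)$ independent of the setup and the inputs. Define the context
\[
\omega=\bigl(i,\ B,\ W,\ (F_j)_{j\in B},\ (Y_j)_{j\notin B\cup\{i\}}\bigr).
\]
For a message $y$, let $\psi_\omega(y)$ be $n$ times the expected output of the decoder on the following messages. Client $i$ sends $y$, each $j\in B$ sends $F_j$ applied to a fresh $\mathrm{Bernoulli}(p)$ input, and the remaining messages are those listed in $\omega$. The function $\psi_\omega$ is determined by $\omega$. Put
\begin{equation}
U_b=\psi_\omega(F_i(b))\quad(b\in\{0,1\}),\qquad \Delta=U_1-U_0 .
\label{eq:Delta}
\end{equation}

\begin{lemma}
\label{lem:fourier}
There are numbers $c_1,\dots,c_D\ge0$ with $\sum_kc_k\le\Ebin$, depending only on the protocol and $p$, with the following property. If $\beta\in[0,1]$ and $\Pr(B\cap I=\emptyset\mid i)\le(1-\beta)^{|I|-1}$ for every set $I\subseteq[n]$ containing $i$, then
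\[
\E\Delta=M'(p),\qquad
v\Var\Delta\le n\sum_{k=1}^Dk(1-\beta)^{k-1}c_k .
\]
\end{lemma}

\begin{proof}
Write $\partial_i$ for the difference between the values at $x_i=1$ and $x_i=0$, and $\mathsf{A}_B$ for averaging over $(x_j)_{j\in B}$. Then $\Delta=n\,\partial_i\mathsf{A}_BG(x)$, so $\E\Delta=\sum_{j}\E\,\partial_jG=M'(p)$.

The functions $\chi_I=\prod_{j\in I}(x_j-p)/\sqrt v$ form an orthonormal basis~\citep[Chapter~8]{odonnell2014}. Expand $K=\sum_I\widehat K(I)\chi_I$, where the coefficients depend on the setup. Each message depends on only one input, so $\widehat K(I)=0$ for $|I|>D$. Set $c_k=\sum_{|I|=k}\E\widehat K(I)^2$. Parseval's identity gives $\sum_kc_k\le\E K^2\le\Ebin$. We have
\[
\Delta-1=n\,\partial_i\mathsf{A}_BK
=\frac{n}{\sqrt v}\sum_{I\ni i,\ I\cap B=\emptyset}\widehat K(I)\,\chi_{I\setminus\{i\}} .
\]
By orthonormality,
\[
v\,\E(\Delta-1)^2=n^2\sum_I\Pr(i\in I,\ B\cap I=\emptyset)\,\E\widehat K(I)^2
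\le n\sum_{k=1}^Dk(1-\beta)^{k-1}c_k .
\]
Finally, $\Var\Delta\le\E(\Delta-1)^2$.
\end{proof}

\noindent\textbf{Conclusion of the proof.}
Let $B$ be a uniform $t$-element subset of $[n]\setminus\{i\}$. For $I\ni i$,
\[
\Pr(B\cap I=\emptyset\mid i)=\prod_{j=0}^{|I|-2}\Bigl(1-\frac{t}{n-1-j}\Bigr)_+\le(1-\beta)^{|I|-1}.
\]
Lemma~\ref{lem:fourier} therefore gives $v\Var\Delta\le\kappa n\Ebin$.

For fixed $i$, $B$, and $(x_j)_{j\ne i}$, the pair $(\omega,U_b)$ is obtained from the view $V_B$ on input $x_i=b$ by a map that does not depend on $b$. Hence $(\omega,U_0)$ and $(\omega,U_1)$ are $(\epsilon,\delta)$-indistinguishable. If $\sqrt{\Ebin}\ge h$, then~\eqref{eq:lower} is trivial. Otherwise $\E\Delta=M'(p)>0$, and Lemma~\ref{lem:shift} gives
\[
\Var\Delta\ge M'(p)^2\Bigl(\frac1{1-\gamma}-1\Bigr)=M'(p)^2\frac{\gamma}{1-\gamma}.
\]
The two variance bounds and~\eqref{eq:slope} prove~\eqref{eq:lower}. For~\eqref{eq:lower_simple}, take $h=\frac14$. If $\Ebin\le\frac1{64}$, the product of the first two factors in~\eqref{eq:lower} is at least $\frac3{16}\cdot\frac14$.

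The claims about $\kappa$ follow from $k(1-\beta)^{k-1}\le\sum_{j=0}^{k-1}(1-\beta)^j\le\min\{k,1/\beta\}$ and $k\,2^{1-k}\le1$.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:waq}}
\label{app:waq}

\noindent\textbf{Parameter bounds.}
We have $\Lambda\ge1$, $\ell\ge2$, $\ell\ge A/2$, and $\epsilon\Lambda\ell^5\le1$. In particular, $\epsilon\ell\le1$. Together with $\ell^3\le n\epsilon$, this gives
\begin{equation}
8\Lambda\ell^4\le\frac8{\epsilon\ell}\le L\le\frac9{\epsilon\ell},
\qquad
\ell^4\le n\epsilon\ell\le\frac{9n}{L}.
\label{eq:parameters}
\end{equation}
Since $\ell^4\ge16$, it follows that $L\le n$, so there are at most $2n/L$ blocks. For uniform $\mathbf{k}$, we have $\E|\rho(\mathbf{k})|\le L^{-1/2}$. Hence
\[
\eta\le\theta+L^{-1/2}\le5\sqrt{\Lambda/L}\le2/\ell^2 .
\]
Consequently $\frac52\le S\le\frac72$ and $a\ge\frac17$.

\smallskip
\noindent\textbf{(i) Reduction to one block.}
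It suffices to consider binary inputs. Indeed, for two neighboring real inputs we can couple the rounded bits so that they differ at one client at most, and then average the privacy inequality.

For each block, write $e=d-z$. Fix the block that contains the changed client $i$, and condition on the setup of all other blocks. The view is then a function of $(\mathbf{Y},d,u)$, where $\mathbf{Y}$ and $d$ belong to this block and $u=e+\xi$. This is because the block's shift is $d-\sum_jY_j\bmod\ell$, and $H$ equals $u-d$ minus the reference values of the other blocks.

Let $\phi$ be the density of $\xi$, and let $\mathbf{x}\in\{0,1\}^L$ be the block's input. The joint density of $(\mathbf{Y},d,u)$ is $\Psi_{\mathbf{x}}/(S\,2^L\ell)$, where
\begin{equation}
\begin{aligned}
\Psi_{\mathbf{x}}(\mathbf{Y},d,u)
={}&\frac2L\sum_{j=1}^L\ind\{Y_j=x_j\}\,\ind\{0\le d-Y_j\le\ell-2\}\,\phi(u-Y_j)\\
&+\bigl(\theta-\rho(\mathbf{Y}\oplus\mathbf{x})\bigr)_+\,\phi\Bigl(u-d+\frac{\ell-1}2\Bigr)
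+\ell\,\ind\bigl\{d\in\{0,\ell-1\}\bigr\}\,\phi(u).
\end{aligned}
\label{eq:density}
\end{equation}
The three terms come from the three modes. In the signal mode, a given choice of leader, reference value, and other bits has probability $\frac{\ell-1}{\ell S}\cdot\frac1L\cdot\frac1{\ell-1}\cdot2^{1-L}$. In the cancellation mode, $d$ is uniform and independent of $\mathbf{Y}$. In the decoy mode, each admissible pair $(\mathbf{Y},d)$ has probability $2^{-L}/S$.

Every argument of $\phi$ in~\eqref{eq:density} is within $\ell/2$ of $u$. The Laplace scale is $\ell^2$, so every value of $\phi$ there lies in
\begin{equation}
\Bigl[\bigl(1-\tfrac1\ell\bigr)\phi(u),\ \bigl(1+\tfrac1\ell\bigr)\phi(u)\Bigr].
\label{eq:phi}
\end{equation}

\noindent\textbf{(i, continued) Likelihood ratio.}
Let $\mathbf{x}'$ differ from $\mathbf{x}$ at $i$. Note that $1+\rho(\mathbf{Y}\oplus\mathbf{x})=\frac2L\#\{j:Y_j=x_j\}$. Changing $x_i$ so that it agrees with $Y_i$ adds at most one summand to the first term of~\eqref{eq:density}. It also increases $\rho$ by $2/L$, which decreases the coefficient of the second term by at most $2/L$. The first two terms thus move in opposite directions.

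If $d\in\{0,\ell-1\}$, then $\Psi_{\mathbf{x}'}\ge\ell\phi(u)$, and~\eqref{eq:phi} gives $|\Psi_{\mathbf{x}}-\Psi_{\mathbf{x}'}|\le3\phi(u)/L$.

Now let $1\le d\le\ell-2$, and assume the event
\[
\mathcal{G}=\bigl\{\rho(\mathbf{Y}\oplus\mathbf{x})\le\theta-2/L\bigr\}.
\]
All indicators $\ind\{0\le d-Y_j\le\ell-2\}$ equal $1$, and the positive part in~\eqref{eq:density} can be dropped for both inputs. By~\eqref{eq:phi},
\[
|\Psi_{\mathbf{x}}-\Psi_{\mathbf{x}'}|
=\frac2L\Bigl|\phi(u-Y_i)-\phi\Bigl(u-d+\frac{\ell-1}2\Bigr)\Bigr|
\le\frac{4\phi(u)}{L\ell},
\]
and
\[
\Psi_{\mathbf{x}'}\ge(1+\theta)\Bigl(1-\frac1\ell\Bigr)\phi(u)\ge\frac{\phi(u)}2 .
\]
For every $d$, we conclude that $\Psi_{\mathbf{x}}\le(1+\frac8{L\ell})\Psi_{\mathbf{x}'}\le e^\epsilon\Psi_{\mathbf{x}'}$ on $\mathcal{G}$.

It remains to bound the probability that $\mathcal{G}$ fails under input $\mathbf{x}$. With $\rho=\rho(\mathbf{Y}\oplus\mathbf{x})$, a message vector $\mathbf{Y}$ has probability
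\[
\frac{2^{-L}}{S}\Bigl[\bigl(1-\tfrac1\ell\bigr)(1+\rho)+(\theta-\rho)_++2\Bigr].
\]
Outside $\mathcal{G}$, we have $(\theta-\rho)_+\le2/L\le1$, so this probability is at most $2\cdot2^{-L}$. By Hoeffding's inequality, a uniform vector satisfies $\rho>\sqrt{2\Lambda/L}$ with probability at most $e^{-\Lambda}=\delta/2$. Hence $\Pr(\mathcal{G}^c\mid\mathbf{x})\le\delta$. The ordered pair $(\mathbf{x},\mathbf{x}')$ was arbitrary, which proves (i).

\smallskip
\noindent\textbf{(ii) Unbiasedness and MSE.}
The variable $e$ equals $x_{j^*}$ in the signal mode and $0$ in the decoy mode. In the cancellation mode it has mean zero and absolute value at most $\ell$. Including the rounding randomness, we get
\[
\E e=\frac aL\sum_{j\in\mathrm{block}}w_j,\qquad \E e^2\le1+\eta\ell^2\le3 .
\]
Since $H+\sum_{\mathrm{blocks}}d=\xi+\sum_{\mathrm{blocks}}e$, the estimator is unbiased. The terms of the last sum are independent, so~\eqref{eq:parameters} gives
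\[
\Var g\le\frac{49L^2}{n^2}\Bigl(\frac{6n}L+2\ell^4\Bigr)
\le\frac{1176\,L}{n}\le\frac{1176\cdot18}{n\epsilon A}.
\]
This proves (ii).
\hfill$\square$

\section{Proof of Theorem~\ref{thm:pure}}
\label{app:pure}

Assume that $\Ebin\le\frac1{64}$. We use the notation of Appendix~\ref{app:lower} with $h=\frac14$ and $D=n$. By~\eqref{eq:slope}, $p\in[\frac14,\frac34]$, $v\ge\frac3{16}$, and $M'(p)\ge\frac12$.

Fix $\beta\in[\epsilon,\frac1{24}]$. Let $B$ contain each client independently with probability $\beta$, and for $i\notin B$ let $\omega_i$ be the context of $(i,B)$. A one-bit encoder $F_i$ is a constant, the identity, or the negation. Define
\[
a_i=\Pr\bigl(F_i(1)\ne F_i(0)\mid\omega_i\bigr),\qquad
m_i=\E\bigl[F_i(1)-F_i(0)\mid\omega_i\bigr].
\]
Then $|m_i|\le a_i$. Ratios with denominator $a_i=0$ are taken to be $0$. The main step is to show that
\begin{equation}
\sum_{i=1}^n\E\Bigl[\ind\{i\notin B\}\,\frac{m_i^2}{a_i}\Bigr]\le11\beta n .
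\label{eq:energy}
\end{equation}

\noindent\textbf{Changing the input distribution.}
Fix $W$ and a message vector $y$ of positive conditional probability. For $\mathbf{p}'\in[0,1]^n$, let $Z(\mathbf{p}')$ be the probability of $Y=y$ given $W$ when the inputs are independent $\mathrm{Bernoulli}(p_j')$ variables. This function is affine in each coordinate. For almost every $W$, pure privacy implies that its values at $p_j'=0$ and $p_j'=1$ are within a factor $e^\epsilon$ of each other. Changing one coordinate by at most $\frac18$ therefore multiplies $Z$ by at most $1+(e^\epsilon-1)/8$. Hence, if $|p_j'-p|\le\frac18$ for all $j$,
\begin{equation}
\frac{Z(\mathbf{p}')}{Z(p,\dots,p)}\le e^{n(e^\epsilon-1)/8}.
\label{eq:lipschitz}
\end{equation}

Given the setup, the messages are independent. If $F_j$ is constant, the probability of $Y_j=y_j$ does not depend on $p_j'$. Otherwise $y_j$ determines $x_j$, and replacing $p$ by $p_j'$ multiplies that probability by $1+(p_j'-p)(x_j-p)/v$. By Bayes' rule, the left side of~\eqref{eq:lipschitz} therefore equals
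\begin{equation}
\E\Bigl[\prod_{j=1}^n(1+\zeta_j)\Bigm|W,\ Y=y\Bigr],\qquad
\zeta_j=(p_j'-p)\,\frac{x_j-p}{v}\,\ind\{F_j(1)\ne F_j(0)\},
\label{eq:bayes}
\end{equation}
where the expectation uses the original $\mathrm{Bernoulli}(p)$ inputs. Since $|x_j-p|/v\le4$, we have $|\zeta_j|\le\frac12$.

\smallskip
\noindent\textbf{Guessing the coalition's encoders.}
Choose $p_j'=p$ for $j\in B$, and
\[
p_i'=p+\frac{m_i}{8a_i}(2Y_i-1)\qquad\text{for } i\notin B .
\]
Given $(B,W,Y)$, this vector depends only on $(F_j)_{j\in B}$. At most three encoders are consistent with each message, so the vector has at most $3^{|B|}$ possible values. The product in~\eqref{eq:bayes} is positive, so its value at the chosen vector is at most the sum of its values at all of these vectors. Since $B$ is independent of the setup and the inputs, \eqref{eq:lipschitz} gives
\[
\E\Bigl[\prod_{i\notin B}(1+\zeta_i)\Bigm|B,W,Y\Bigr]\le3^{|B|}\,e^{n(e^\epsilon-1)/8}.
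\]
Take logarithms, apply Jensen's inequality, and average to obtain
\begin{equation}
\sum_{i=1}^n\E\bigl[\ind\{i\notin B\}\ln(1+\zeta_i)\bigr]\le\beta n\ln3+\frac{n(e^\epsilon-1)}8 .
\label{eq:jensen}
\end{equation}

The input $x_i$ is independent of $(\omega_i,F_i)$. For nonconstant $F_i$, we have $2Y_i-1=(F_i(1)-F_i(0))(2x_i-1)$. Also, $\E[(2x_i-1)(x_i-p)]=2v$. Hence
\[
\E[\zeta_i\mid\omega_i]=\frac{m_i^2}{4a_i},\qquad
\E[\zeta_i^2\mid\omega_i]=\frac{m_i^2}{64\,a_iv}\le\frac{m_i^2}{8a_i}.
\]
Since $\ln(1+\zeta)\ge\zeta-\zeta^2$ for $|\zeta|\le\frac12$, it follows that $\E[\ln(1+\zeta_i)\mid\omega_i]\ge m_i^2/(8a_i)$. Substituting this in~\eqref{eq:jensen} and using $e^\epsilon-1\le2\beta$ and $8\ln3<9$ proves~\eqref{eq:energy}.

\smallskip
\noindent\textbf{Integration over coalition sizes.}
Draw $i$ uniformly and independently, and condition on $i\notin B$. Then $i$ is still uniform, and $(i,B)$ satisfies the hypothesis of Lemma~\ref{lem:fourier}. Under this distribution, \eqref{eq:energy} gives
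\[
\E\Bigl[\frac{m_i^2}{a_i}\Bigr]\le\frac{11\beta}{1-\beta}\le12\beta .
\]
Put $J=\psi_{\omega_i}(1)-\psi_{\omega_i}(0)$. By~\eqref{eq:Delta}, $\Delta=J\,(F_i(1)-F_i(0))$, so $\E\Delta=\E[m_iJ]$ and $\E\Delta^2=\E[a_iJ^2]$. The Cauchy--Schwarz inequality gives $(\E\Delta)^2\le12\beta\,\E\Delta^2$. Since $\E\Delta=M'(p)\ge\frac12$ and $\beta\le\frac1{24}$,
\[
\Var\Delta\ge\frac14\Bigl(\frac1{12\beta}-1\Bigr)\ge\frac1{96\beta}.
\]
Lemma~\ref{lem:fourier} and $v\ge\frac3{16}$ now yield
\[
\frac1{512\,\beta}\le n\sum_{k=1}^nk(1-\beta)^{k-1}c_k
\qquad\text{for every }\beta\in\bigl[\epsilon,\tfrac1{24}\bigr].
\]
The numbers $c_k$ do not depend on $\beta$, and $\int_0^1k(1-\beta)^{k-1}\,d\beta=1$. Integrating over $\beta\in[\epsilon,\frac1{24}]$ gives
\[
\frac1{512}\ln\frac1{24\epsilon}\le n\sum_{k=1}^nc_k\le n\Ebin ,
\]
which proves the theorem.
\hfill$\square$

\end{document}
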